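\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ulow}{\underline{u}}
\allowdisplaybreaks

\title{Minimax $(1-1/e)$-Regret for Ranked Bandits\\ in the Stochastic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present {\sc RankDuel}, a polynomial-time algorithm for ranked bandits, the version of cascading bandits in which users are i.i.d.\ but the attractions of the $L$ items are arbitrarily correlated.
Its $(1-1/e)$-regret is $O(L\log^7L)$ for every list length $K$ and every known horizon $T$, whereas earlier bounds, such as $\tilde O(\sqrt{KLT})$ and $O(LK^3)$, grow polynomially with $K$.
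The main ingredient is a bandit routine whose regret against a set of items is controlled by the probability that it plays an item of that set.
We analyze it with the left-sided sub-Gaussian technique of Zhong, Cheung and Tan.
A lower bound of $\Omega(\min\{T,L\})$ for $K\le L/2$ shows that this determines the minimax regret up to logarithmic factors.
As a by-product, finding a list whose expected value is at least $1-1/e$ times the optimum, minus $\epsilon$, takes $\tilde\Theta(L/\epsilon)$ steps.
\end{abstract}

\section{Introduction}
A search engine or recommender shows each user $K$ items from a catalogue of size $L$. The user reads from the top, clicks on the first item that attracts her and leaves, so the items below the click yield no feedback. \emph{Cascading bandits} \citep{kveton} assume that items attract independently. The \emph{ranked bandits} model of \citet{radlinski} allows any correlation. Two items may then serve the same users, and a good list has to be diverse.

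Choosing the best list is a maximum coverage problem, for which $1-1/e$ is the best constant factor attainable in polynomial time unless $\mathrm P=\mathrm{NP}$ \citep{feige}. An agent is therefore judged by its \emph{$(1-1/e)$-regret}, the number of clicks by which it falls short of this fraction of the optimum. To our knowledge, the minimax order of this regret has remained open. The known upper bounds grow polynomially with $K$, and no known lower bound explains this growth.

\textbf{Main Contributions.}
We settle the question for i.i.d.\ users, up to logarithmic factors. First, we give an algorithm with regret $O(L\log^7L)$ for all $K$ and $T$. Second, we prove a lower bound of $\min\{T,L\}/128$ for $K\le L/2$. Third, we deduce that pure exploration with expected error $\epsilon$ costs $\tilde\Theta(L/\epsilon)$ steps, in place of the usual $\epsilon^{-2}$ dependence.

At this level of regret, there is too little feedback for every position of the list, or \emph{slot}, to find a good item. We show instead that a slot which falls behind can be made to display an \emph{optimal} item with probability proportional to its deficit (Theorem~\ref{thm:slot}). Each optimal item on display improves the guarantee of all the slots below it, and this repays the deficit.

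\textbf{Literature review.}
We begin with ranked bandits. \citet{radlinski} and \citet{streeter} run one bandit algorithm per slot and obtain regret $O(K\sqrt{LT\log L})$. \citet{slivkins} study the i.i.d.\ formulation used here, with added metric information. Three recent results for submodular bandits also apply.
(i) \citet{pasteris} obtain $O(\sqrt{KLT\log L})$.
(ii) \citet{nikolaou} obtain $O(K\sqrt{LT\log(L/K)})$ for all monotone submodular rewards.
(iii) \citet{quinn} obtain $O(\min\{(KL)^{1/3}T^{2/3},LK^3\})$.
The horizon-free bound in (iii) spends the gap of order $1/K$ between $1-(1-1/K)^K$ and $1-1/e$. Spending the same gap in (i) gives $O(LK^2\log L)$ when the optimal click probability is a constant. These three results allow adversarial users and do not use the position of the click. We rely on both i.i.d.\ users and that position.

We turn next to independent attractions, where the optimal list itself is a tractable benchmark. The minimax regret against it is $\tilde\Theta(\sqrt{LT})$ \citep{vial}. \citet{zhong} study the identification of the best list with fixed confidence. Their key observation is that the random amount of cascading feedback only has to be bounded from below, and that a second moment suffices for this because nonnegative random variables are \emph{left-sided sub-Gaussian} (LSG); see also \citet{maurer}. We carry this idea over to correlated attractions and apply it to the feedback collected on individual items.

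\section{Problem Setup}
Write $[n]=\{1,\dots,n\}$, and let $L\ge2$ and $1\le K\le L$. The user at step $t$ is attracted by a set $U_t\subseteq[L]$. The sets $U_t$ are i.i.d.\ with an unknown, arbitrary law $\mathcal D$. The agent shows a list $S_t=(i^t_1,\dots,i^t_K)$ and observes the smallest $j$ with $i_j^t\in U_t$, or that there is none. Lists may repeat items. This costs no generality, since one can delete repetitions, pad the end of the list and ignore clicks on the padding.

We identify a list with its set of items and define
\[
f(S)=\PP_{U\sim\mathcal D}(U\cap S\ne\emptyset),\qquad f(i\mid P)=f(P\cup\{i\})-f(P),\qquad f(q\mid P)=\E_{i\sim q}f(i\mid P).
\]
Fix a set $S^*$ that maximizes $f$ among sets of size $K$, and let $f^*=f(S^*)$. The items of $S^*$ are called \emph{optimal}. The regret over $T$ steps is
\[
\Reg(T)=(1-1/e)f^*T-\E\sum_{t=1}^Tf(S_t).
\]
The agent knows $L,K,T$ and may randomize. Let $\Reg^*$ be the infimum over agents of $\sup_{\mathcal D}\Reg(T)$. In pure exploration, the agent outputs a list $\hat S$ after $T$ steps, and $\Err^*$ is the corresponding minimax value of $(1-1/e)f^*-\E f(\hat S)$. Logarithms are natural, and $c$ denotes an absolute constant that may change between occurrences.

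\section{Algorithm}
{\sc RankDuel} consists of a warm-up, a routine that controls one slot, and an outer loop. The constants are not optimized.

\textbf{Warm-up.} Algorithm~\ref{alg:warm} returns a rough estimate $v$ of $f^*$ and a \emph{fallback} distribution $q$ on items. The fallback is used whenever a slot asks for an item that is already displayed above it.

\begin{algorithm}[ht]
\caption{\sc WarmUp}\label{alg:warm}
\begin{algorithmic}[1]
\STATE Set $\beta=10^{-3}$, $\theta=\beta^2/L$, $\ell=\log(1600L^2)$, $C_0=\lceil3\ell/(\beta\theta)\rceil$ and $p=\mathrm{Unif}[L]$.
\WHILE{fewer than $C_0$ clicks have occurred}
\STATE Show $K$ independent draws from $p$.
\STATE If item $i$ is clicked at a position $j>K/2$, set $p\leftarrow(1-\theta)p+\theta\big((1-\beta)\delta_i+\beta\,\mathrm{Unif}[L]\big)$.
\ENDWHILE
\STATE Let $T_0$ be the number of steps taken. Return $v=\min\{1,7C_0/T_0\}$ and the average $q$ of the $T_0$ distributions used.
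\end{algorithmic}
\end{algorithm}

\textbf{One slot.} The routine {\sc Duel}$(h,m,\Lambda)$ \emph{nominates} one item per step and receives a gain in $\{0,1\}$. It has \emph{levels} $k=0,\dots,n$, where $n$ is the largest nonnegative integer with $2^{-n}\ge80\Lambda^2/h$, and $n=0$ if there is none. Level $k$ receives a share $\sigma_k$ of the steps. We set
\[
\sigma_0=2^{-n},\quad \sigma_k=2^{k-1-n}\ (k\ge1),\quad \rho_k=\frac{80\Lambda}{\sigma_k},\quad \ulow_k=\max\Big\{\sqrt{\rho_km},\frac{\rho_km}h\Big\},\quad N=\Big\lceil\frac{Km}h\Big\rceil .
\]
Each level $k<n$ has its own $N$ \emph{challengers} $s=0,\dots,N-1$; we omit $k$ from their notation. At the start, challenger $s$ draws an item $e_s\sim\mathrm{Unif}[L]$ and a \emph{handicap} $\nu_s\sim\mathrm{Unif}[sh,(s+1)h]$, all independently. It sets
\[
u_s=\max\{\nu_s,\ulow_k\},\qquad \lambda_s=\frac\Lambda{u_s},\qquad \eta_s=\frac{u_s}{8(u_s+m)} .
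\]
Its \emph{wealth} $W_s$ starts at $e^{4\Lambda}$ if $\nu_s\le\ulow_k$ (a \emph{head start}), and at $2$ otherwise.

Each level also has an \emph{incumbent} $\pi^k$, a distribution on items. The incumbent $\pi^0$ is uniform. To sample from $\pi^{k+1}$, draw fresh independent $Z_s\sim\mathrm{Exp}(1)$ and give the challengers of level $k$ the scores
\begin{equation}\label{eq:score}
Y_s=\big(\log(W_s+2)+Z_s-\Lambda\big)/\lambda_s .
\end{equation}
If the largest score is positive, return the item of that challenger. Otherwise sample from $\pi^k$.

A challenger tests its own item and its incumbent with the respective probabilities
\[
x_s^+=\lambda_s\frac{W_s+2}{1+\eta_sW_s},\qquad x_s^-=\lambda_s\frac{(W_s-4)_+}{1+\eta_sW_s}.
\]
Both are at most $\lambda_s/\eta_s$, and hence at most $\bar x_s:=8\Lambda(u+m)/u^2$ evaluated at $u=\max\{sh,\ulow_k\}$. Before anything is drawn, we split $[0,1]$ into intervals of lengths $\sigma_0,\dots,\sigma_n$. Inside the $k$-th interval, we reserve two disjoint subintervals of length $\bar x_s$ for each challenger $s$. Appendix~\ref{pf:slot} verifies that they fit.

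\begin{algorithm}[ht]
\caption{One step of {\sc Duel}$(h,m,\Lambda)$}\label{alg:duel}
\begin{algorithmic}[1]
\STATE Draw a uniform point of $[0,1]$, and let $k$ be the level whose interval contains it.
\IF{it lies in the initial part, of length $x_s^+$, of the first subinterval of some challenger $s$}
\STATE Nominate $e_s$. If the gain is $1$, set $W_s\leftarrow W_s+(1+\eta_sW_s)$.
\ELSIF{it lies in the initial part, of length $x_s^-$, of the second subinterval of some $s$}
\STATE Nominate a draw from $\pi^k$. If the gain is $1$, set $W_s\leftarrow W_s-(1+\eta_sW_s)$.
\ELSE
\STATE Nominate a draw from $\pi^k$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\textbf{Outer loop.} Algorithm~\ref{alg:main} works in \emph{cycles}. A cycle runs one copy of {\sc Duel} per slot for a geometric time. It then replays one list, for longer if that list attracts more clicks. The algorithm is halted at step $T$, wherever it is.

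\begin{algorithm}[ht]
\caption{\sc RankDuel}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run {\sc WarmUp} to get $v$ and $q$. Set $\Lambda=5+4\log(L+vT)$, $w=\lceil1/v\rceil$ and $\kappa=10^{-11}$.
\LOOP
\STATE Let $T'$ be the number of remaining steps, and let $H=\lfloor T'/(2\Lambda)\rfloor$.
\STATE If $vH<K$, show arbitrary lists until the end.
\STATE Set $m=8\Lambda vH/K$ and $h_j=\frac{\kappa vH}L\min\big\{\frac1\Lambda,\frac{K-j+1}K\big\}$.
\STATE Start an independent copy of {\sc Duel}$(h_j,m,\Lambda)$ for each slot $j\in[K]$.
\STATE Draw $\tau\in\{0,1,\dots\}$ from the geometric law with mean $H$.
\FOR{$\tau$ steps}
\STATE Build a list from the top. Slot $j$ displays its nominee, unless that item is already displayed above; in that case it displays a fresh draw from $q$.\label{line:build}
\STATE Show the list. Give gain $1$ to the clicked slot and gain $0$ to all other slots.
\ENDFOR
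\STATE Build one more list $A$ as in Line~\ref{line:build}. Show it $w$ times, and let $J$ be the number of clicks.
\STATE Show $A$ for another $(J+1)H$ steps.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Every level has $O(\Lambda^2KL)$ challengers, so each step takes a number of operations polynomial in $L$ and $\log T$.

\section{Main results}
Section~\ref{sec:sketch} outlines the arguments, and Appendix~\ref{app:proofs} gives the complete proofs.

\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
For all $L,K,T$ and every law $\mathcal D$, {\sc RankDuel} satisfies
\[
\Reg(T)\le cL\log^7(L+f^*T)-\frac{f^*T}{400K}.
\]
In particular, $\Reg(T)\le cL\log^7L$.
\end{theorem}

\textbf{Interpretation of the bound.}
The negative term is the familiar gap between $1-(1-1/K)^K$ and $1-1/e$, and here it only removes $T$ from the logarithm. The new content is that the first term contains no power of $K$ or $T$.

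The following heuristic shows why this is possible. Suppose that the optimal items split the users into $K$ equal groups, and that every other item attracts independently with probability $(1-\Delta)/K$, where $\Delta\gg1/K$. Testing all items to relative accuracy $\Delta$ costs regret of order $L/\Delta$. Testing a random $\Delta$-fraction of them costs only order $L$ and uncovers about $\Delta K$ optimal items. Once these are displayed, the advantage of the other optimal items among the remaining users doubles, so the next batch is cheaper to find.

\textbf{Technique.}
The random handicaps carry out such partial tests at all accuracies at once. An item that looks bad is tested rarely, so its wealth moves in rare, large jumps. We need to know only that this wealth is not too \emph{small}, and the LSG property provides exactly that.

Several components have precedents. One learner per slot is the design of \citet{radlinski} and \citet{streeter}, which follows the greedy analysis of \citet{nemhauser}. It is known offline that overlap with the optimum improves the greedy guarantee \citep{conforti,laitila}. Subsampling of arms and arm-dependent regret appear in \citet{zhu} and \citet{lattimore}, respectively. The bias $x_s^+>x_s^-$ plays the role of the optimistic bias in Exp3.P \citep{auer}, and \eqref{eq:score} is a perturbed-leader rule \citep{kalai}. The warm-up samples lists as \citet{pasteris} do, and it weights positions in the spirit of \citet{filmus}.

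\textbf{Comparison to earlier bounds.}
The earlier bounds quoted in the introduction are trivial for $T\le KL$. Theorem~\ref{thm:upper} is nontrivial once $T\gg L\log^7L$. Uniformly in $T$, it replaces the factor $K^3$ of \citet{quinn} by $\log^7L$. Their bound remains at least as good when $K=O(\log^{7/3}L)$.

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Suppose that $\xi:=1-1/e-K/L>0$. Then
\[
\Reg^*\ge\frac\xi2\min\{T,\xi L\}\qquad\text{and}\qquad \Err^*\ge\frac\xi2\min\Big\{1,\frac{\xi L}{2T}\Big\}.
\]
\end{theorem}
The condition $\xi>0$ is necessary, since a uniformly random set of $K$ items has expected value at least $(K/L)f^*$.

\subsection{Comparison of the upper and lower bounds}
An agent that outputs $S_t$ for a uniformly random $t\in[T]$ has expected error $\Reg(T)/T$. Also, $\xi\ge1/8$ when $K\le L/2$. The two theorems therefore give the following.
\begin{corollary}
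For all $K\le L/2$ and all $T\ge1$,
\[
\frac{\min\{T,L\}}{128}\le\Reg^*\le\min\{T,cL\log^7L\},\qquad
\frac{\min\{1,L/T\}}{256}\le\Err^*\le\frac{cL\log^7L}T .
\]
\end{corollary}
The lower bounds apply to all agents, and the upper bounds are attained in polynomial time.

\section{Proof sketch}\label{sec:sketch}
\subsection{Analysis of partial feedback for ranked bandits}
A random variable $X$ is called $a$-LSG if $\E e^{\lambda(X-\E X)}\le e^{a^2\lambda^2/2}$ for all $\lambda\le0$.
\begin{theorem}[{\citealp[Section 5.1]{zhong}}]\label{thm:lsg}
A bounded nonnegative random variable $X$ with $\E X^2\le a^2$ is $a$-LSG.
\end{theorem}
We first apply this to the warm-up. It bounds from below both the total number of clicks and the weighted number of clicks on each optimal item.
\begin{lemma}\label{lem:warm}
Let $f^*>0$. With probability at least $1-1/(400K)$, we have $f^*T_0\le7C_0$, $f^*\le v\le21f^*$, and
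\begin{equation}\label{eq:fallback}
f(q\mid P)\ge\frac{f^*}{200K}\qquad\text{for every $P\subseteq[L]$ with }f(P)\le0.65f^* .
\end{equation}
\end{lemma}
We next apply it to the challengers. Run {\sc Duel} on a fixed array of gains $g_t(i)\in\{0,1\}$. Let $I_t$ be the nominee and $\pi_t^k$ the incumbent of level $k$ at step $t$. Define
\[
G_t(i)=\sum_{t'\le t}g_{t'}(i),\qquad b_t^k=\sum_i\pi_t^k(i)g_t(i),\qquad B_t^k=\sum_{t'\le t}b_{t'}^k .
\]
\begin{lemma}\label{lem:wealth}
Let $W_{s,t}$ be the wealth of a challenger $s$ of level $k$ after $t$ steps. Then $W_{s,t}\ge2$ always, and with probability at least $1-2e^{-\Lambda}$,
\[
\log W_{s,t}\ge\log W_{s,0}+\lambda_s\big[(1-2\eta_s)G_t(e_s)-(1+2\eta_s)B_t^k\big]-2\Lambda .
\]
\end{lemma}

\subsection{Proof sketch of Theorem~\ref{thm:upper}}
\textbf{One slot.} By Lemma~\ref{lem:wealth}, a challenger has the top score once its item is ahead of the competition by eight times its handicap. The competition does not depend on that challenger's item or handicap, and the handicaps have constant density. Hence the probability that an item is nominated is at least proportional to its lead.
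\begin{theorem}\label{thm:slot}
Let $m\ge1$, $0<h\le m$ and $e^\Lambda\ge100L^2m^2$. For every array of gains, every $t\ge0$ and all sets $R\subseteq S\subseteq[L]$ with $|S|=K$, {\sc Duel}$(h,m,\Lambda)$ satisfies
\[
\min\Big\{\frac1K\sum_{o\in S}G_t(o),\,m\Big\}-\E\sum_{t'\le t}g_{t'}(I_{t'})
\le\frac{512Lh}K\Big(\PP(I_{t+1}\in S\setminus R)+\frac{\Lambda|R|}K\Big)+\frac{c\Lambda^3m}h .
\]
\end{theorem}

\textbf{All slots.} We take $S=S^*$, and let $R$ be the set of optimal items displayed higher in the list. The first term on the right is then repaid by the lower slots through \eqref{eq:fallback}, unless the list is already worth more than $0.65f^*$. Put $\alpha=1-1/e+1/(200K)$, so that $\alpha<0.64$. The next two lemmas are conditional on a history up to the start of a cycle for which the conclusions of Lemma~\ref{lem:warm} hold.
\begin{lemma}\label{lem:run}
With $\gamma=3\cdot10^{-7}$, the list $A$ of the cycle satisfies
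\[
\E[\alpha f^*-f(A)]\le\gamma f^*\,\PP\big(f(A)>0.65f^*\big)+cL\Lambda^5/H .
\]
\end{lemma}

\textbf{One cycle.} The remaining charge arises only when $A$ is well above the target. Such a list is replayed for longer, which cancels the charge.
\begin{lemma}\label{lem:cycle}
The expected sum of $\alpha f^*-f(S_t)$ over the steps $t\le T$ of a cycle is at most $cL\Lambda^5$.
\end{lemma}
There are at most $\Lambda^2$ cycles, and Theorem~\ref{thm:upper} follows.

\subsection{Proof sketch of Theorem~\ref{thm:lower}}
\textbf{Construct instances.} Draw $o_1,\dots,o_K$ independently and uniformly from $[L]$, and fix $p\in(0,1]$. With probability $p$, a user has a uniformly random type $a\in[K]$ and $U=\{o_a\}$. Otherwise $U=\emptyset$. Then $f^*=p$.

\textbf{Count observations.} Each user lets the agent test at most $K$ candidates for a single $o_a$.
\begin{lemma}\label{lem:lower}
Averaged over these instances, every agent has $\E f(S_t)\le p\big(K+p(t-1)\big)/L$.
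\end{lemma}
Summing over $t$ and choosing $p$ gives the theorem.

\section{Summary and Future work}
For i.i.d.\ users and $K\le L/2$, the minimax $(1-1/e)$-regret of ranked bandits is $\tilde\Theta(\min\{T,L\})$. The result is theoretical: the constants are large, and we report no experiments.

Several questions remain. First, the exact power of $\log L$ is unknown. Second, our guarantee is in expectation and uses the horizon, so fixed-confidence and anytime versions would be of interest. Third, our analysis does not cover adversarial users, or feedback that hides the position of the click.

\appendix
\section{Notations}
\begin{tabular}{ll}
$S^*,\ f^*$ & optimal set and its click probability\\
$v,\ q$ & estimate of $f^*$ and fallback distribution\\
$H,\ \tau,\ A$ & mean and actual length of the learning part of a cycle; replayed list\\
$h,\ m,\ \Lambda$ & spacing of the handicaps, cap on the benchmark, logarithmic factor\\
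$\sigma_k,\ \pi^k,\ B_t^k$ & share and incumbent of level $k$; cumulative mean gain of the incumbent\\
$e_s,\ \nu_s,\ W_s,\ Y_s$ & item, handicap, wealth and score of challenger $s$\\
$I_t,\ G_t(i)$ & nominee at step $t$ and cumulative gain of item $i$
\end{tabular}

\section{Useful definitions and theorems}
\begin{corollary}\label{cor:seq}
Let $X_1,X_2,\dots$ be bounded, nonnegative and adapted, and let $\E_{t-1}$ denote expectation given the past. For $a>0$, each of the following holds for all $n$ simultaneously with probability at least $1-e^{-a}$:
\[
\text{(i)}\ \sum_{t\le n}X_t\ge\sum_{t\le n}\E_{t-1}\big[X_t-X_t^2/2\big]-a,\qquad
\text{(ii)}\ \sum_{t\le n}X_t\le\sum_{t\le n}\E_{t-1}\big[e^{X_t}-1\big]+a .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lsg} at $\lambda=-1$ gives $\E_{t-1}e^{-X_t}\le\exp(-\E_{t-1}[X_t-X_t^2/2])$. Also $\E_{t-1}e^{X_t}\le\exp(\E_{t-1}[e^{X_t}-1])$. Apply Ville's inequality to the two resulting nonnegative supermartingales.
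\end{proof}
If $r\ge0$, and $X$ equals $\log(1+r)$ with probability $p$ and $0$ otherwise, then $r-r^2/2\le\log(1+r)\le r$ gives
\begin{equation}\label{eq:jump}
\E[X-X^2/2]\ge pr(1-r).
\end{equation}
The geometric time $\tau$ has $\PP(\tau\ge t)=(H/(H+1))^t=H\,\PP(\tau+1=t)$ for $t\ge1$. So, for a bounded process $(V_t)$ independent of $\tau$, and for $1\le z<1+1/H$,
\begin{equation}\label{eq:geom}
\E\sum_{t\le\tau}V_t=H\,\E V_{\tau+1},\qquad \E z^\tau=\frac1{1-H(z-1)} .
\end{equation}

\section{Proofs of main results}\label{app:proofs}
For the analysis, we let the warm-up, each copy of {\sc Duel} and each cycle run on past the time at which the algorithm would interrupt them.

\subsection{Proof of Lemma~\ref{lem:warm}}
\textbf{Preliminary.} Let $k_0=\lfloor K/2\rfloor$, $d=K-k_0\ge K/2$ and $\psi(x)=\frac1d\sum_{j=k_0+1}^K(1-x)^{j-1}$. For $x\in[0,1]$,
\begin{equation}\label{eq:psi}
1-Kx\le(1-x)^K\le\psi(x)\le1,\qquad (Kx-1)\psi(x)\le1/2 .
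\end{equation}
Only the last inequality needs proof, and only for $K\ge2$ and $x\ge1/K$. Write $1-x=(1-1/K)(1-a)$ with $a\in[0,1]$, so that $Kx-1=(K-1)a$. Since $\psi(x)\le(1-x)^{k_0}$ and $a(1-a)^{k_0}\le1/(ek_0)$,
\[
(Kx-1)\psi(x)\le\frac{K-1}{ek_0}(1-1/K)^{k_0}.
\]
The right side is $1/(2e)$ for $K=2$. For $K\ge3$, we have $K-1\le2k_0$ and $(1-1/K)^{K-1}\le4/9$, so it is at most $4/(3e)<1/2$.

Let $p_t$ be the distribution used at step $t$; by induction, $p_t(i)\ge\beta/L$. Let $\E_U$ average over a fresh user $U$, and put
\[
y=\one\{U\cap S^*\neq\emptyset\},\quad z_t=Kp_t(U),\quad \psi_t=\psi(p_t(U)),\quad \zeta_t(i)=d\,\E_U[\one\{i\in U\}\psi_t].
\]
Call a click \emph{late} if its position exceeds $K/2$. Given the past, a late click on $i$ has probability $p_t(i)\zeta_t(i)$, so some late click occurs with probability $\frac dK\E_U[z_t\psi_t]$. A click at any position has probability $\omega_t=\E_U[1-(1-p_t(U))^K]\le f^*$. By \eqref{eq:psi},
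\begin{equation}\label{eq:zeta}
\frac1K\sum_{o\in S^*}\zeta_t(o)\ge\frac dK\E_U[y\psi_t]\ge\frac12(f^*-\omega_t).
\end{equation}

\textbf{Concentration.} Let $C_n$ and $C_n'$ count the late clicks and all clicks in the first $n$ steps. Fix $o\in S^*$ and let $r_t=\theta(1-\beta)/p_t(o)\le\beta$. Let $X_t=\log(1+r_t)$ if step $t$ has a late click on $o$, and $X_t=0$ otherwise. Every late click gives $p_{t+1}(o)\ge(1-\theta)e^{X_t}p_t(o)$. Hence $\sum_{t\le n}X_t\le\log L+\theta C_n/(1-\beta)$. Corollary~\ref{cor:seq}(i) and \eqref{eq:jump} give $\sum_{t\le n}X_t\ge\theta(1-\beta)^2\sum_{t\le n}\zeta_t(o)-\ell$. Therefore
\begin{equation}\label{eq:w1}
(1-\beta)^3\sum_{t\le n}\zeta_t(o)\le C_n+2\ell/\theta .
\end{equation}
Next, apply part (ii) to $\beta$ times the indicator of a late click, using $e^\beta-1\le\beta/(1-\beta)$. Apply both parts to the indicator of any click. This gives
\begin{equation}\label{eq:w2}
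(1-\beta)C_n\le\frac dK\sum_{t\le n}\E_U[z_t\psi_t]+\frac\ell\beta,\qquad
\frac12\sum_{t\le n}\omega_t-\ell\le C_n'\le2f^*n+\ell .
\end{equation}
All these inequalities hold for all $n$ and all $o\in S^*$, except with probability $(K+3)e^{-\ell}\le1/(400K)$. Assume that they hold.

\textbf{Bound the number of time steps.} For $n\le T_0$ we have $C_n\le C_n'\le C_0$. Since $3\ell/\theta\le\beta C_0$, \eqref{eq:w1} and \eqref{eq:w2} give $\sum_{t\le n}\zeta_t(o)\le2C_0$ and $\sum_{t\le n}\omega_t\le3C_0$. Then \eqref{eq:zeta} gives $f^*n\le7C_0$, so $f^*T_0\le7C_0$. Also $C_0\le2f^*T_0+\ell$, so $f^*T_0\ge C_0/3$. Hence $f^*\le v\le21f^*$.

\textbf{Quality of the fallback.} Average \eqref{eq:w1} over $o$ at $n=T_0$, multiply by $1-\beta$, and use \eqref{eq:zeta} and \eqref{eq:w2}. Since $(1-\beta)^4\ge1-4\beta$ and $K/d\le2$,
\[
\sum_{t\le T_0}\E_U[(y-z_t)\psi_t]\le4\beta f^*T_0+2\beta C_0\le0.01f^*T_0 .
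\]
By \eqref{eq:psi}, $(y-z_t)\psi_t$ is at least $y-3/2$ and also at least $y-2z_t$. Use the first bound when $U$ meets $P$, and the second otherwise. Dividing by $T_0$ gives
\[
f^*-\tfrac32f(P)-2Kf(q\mid P)\le0.01f^* .
\]
If $f(P)\le0.65f^*$, then $2Kf(q\mid P)\ge0.015f^*$, which proves \eqref{eq:fallback}.\qed

\subsection{Proof of Lemma~\ref{lem:wealth}}
Drop the index $s$, and note that $\eta\le1/8$. The wealth can fall only when $W>4$, and it then becomes $(1-\eta)W-1>2$. So $W\ge2$ always.

Write the increment of $\log W$ at step $t$ as $X_t^+-X_t^-$, its positive and negative parts. Both are bounded. Let $W$ be the wealth before the step, and let $r=\eta+1/W$. Then $X_t^+=\log(1+r)$ with conditional probability $x^+g_t(e)$, and $X_t^+=0$ otherwise. By \eqref{eq:jump} and $W\ge2$,
\[
\E_{t-1}\big[X_t^+-(X_t^+)^2/2\big]\ge\lambda g_t(e)\Big(1+\frac2W\Big)\Big(1-\frac1W-\eta\Big)\ge\lambda(1-2\eta)g_t(e).
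\]
The wealth falls with conditional probability $x^-b_t^k$, so
\[
\E_{t-1}\big[e^{X_t^-}-1\big]=\lambda b_t^k\,\frac{(W-4)_+}{(1-\eta)W-1}\le\frac{\lambda b_t^k}{1-\eta}\le\lambda(1+2\eta)b_t^k .
\]
Apply Corollary~\ref{cor:seq}(i) to $X^+$ and Corollary~\ref{cor:seq}(ii) to $X^-$, both with $a=\Lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:slot}}\label{pf:slot}
\textbf{Preliminary.} Fix $t$ and drop it from $G_t$ and $B_t^k$. Put
\[
\bar m=\min\Big\{\frac1K\sum_{o\in S}G(o),\,m\Big\},\qquad \Gamma=\frac{8Lh}K,\qquad r=|R| .
\]
By the choice of $n$, $\sigma_0\le160\Lambda^2/h$. If $n=0$, then $\bar m\le\sigma_0m\le160\Lambda^2m/h$ and we are done. If $r>K/2$, the claim follows from the case $R=\emptyset$, because $\Lambda r/K\ge1$. So assume $n\ge1$ and $r\le K/2$. Then
\[
1\le h\le m,\quad n\le\Lambda,\quad N\le Nh\le2Km,\quad 1+\log(Nh)\le\Lambda,\quad \rho_k\le h/\Lambda,\quad 1\le\rho_k\le\ulow_k\le m .
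\]
The reserved subintervals fit, because comparing sums with integrals gives
\begin{equation}\label{eq:fit}
\sum_s\bar x_s\le8\Lambda\Big(\frac1{\ulow_k}+\frac\Lambda h+\frac m{\ulow_k^2}+\frac{2m}{h\ulow_k}\Big)\le\frac{40\Lambda}{\rho_k}=\frac{\sigma_k}2 .
\end{equation}

The layout of the subintervals and the gains are fixed in advance. The wealth of a challenger therefore depends only on its own item and handicap, the uniform points, and the draws from its incumbent. The incumbent of level $k$ depends only on the levels below $k$. This gives the following independence property.
\begin{itemize}
\item[$(*)$] For a challenger $s$ of level $k$, the pair $(e_s,\nu_s)$ is independent of the collection consisting of $B^k$ and the items, handicaps and wealths of the other challengers of level $k$.
\end{itemize}
In Steps 1--4 we fix a level $k<n$ and write $B=B^k$.

\textbf{Step 1: an item that is ahead takes the lead.}
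Form the scores \eqref{eq:score} from the wealths after step $t$. For $X\subseteq[L]$, define
\[
M_X=\max\big(\{0\}\cup\{Y_s:e_s\in X\}\big),\qquad D_X=B+M_X .
\]
A superscript $-s$ means that challenger $s$ is left out. We say that $s$ \emph{leads in $X$} if $e_s\in X$ and $Y_s>M_X^{-s}$. At most one challenger does so. For $O\subseteq X$, let $p(X,O)$ be the probability that a challenger with an item in $O$ leads in $X$. With $\varphi_o(d)=\min\{(G(o)-d)_+,Km\}\one\{d\le2m\}$, we claim that
\begin{equation}\label{eq:lead}
\frac1K\sum_{o\in O}\E\varphi_o(D_X)\le\Gamma\big(p(X,O)+2Ne^{-\Lambda}\big).
\end{equation}
Suppose that $e_s\in O$, that $D_X^{-s}\le2m$, that $G(e_s)>D_X^{-s}+8\nu_s$, and that the bound of Lemma~\ref{lem:wealth} holds for $s$. Since $B\le D_X^{-s}$ and $8\eta_sm\le u_s$,
\begin{align*}
Y_s&\ge\lambda_s^{-1}\log W_{s,0}+(1-2\eta_s)G(e_s)-(1+2\eta_s)B-3u_s\\
&>\lambda_s^{-1}\log W_{s,0}+M_X^{-s}+4\nu_s-4u_s\ \ge\ M_X^{-s}.
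\end{align*}
The last inequality holds because either $u_s=\nu_s$, or $s$ has a head start and $\lambda_s^{-1}\log W_{s,0}=4u_s$. So $s$ leads in $X$. Using $(*)$ and then $D_X^{-s}\le D_X$,
\begin{align*}
p(X,O)+2Ne^{-\Lambda}&\ge\frac1{Lh}\sum_{o\in O}\sum_s\int_{sh}^{(s+1)h}\PP\big(G(o)>D_X^{-s}+8\nu,\ D_X^{-s}\le2m\big)\,d\nu\\
&\ge\frac1{Lh}\sum_{o\in O}\int_0^{Nh}\PP\big(G(o)>D_X+8\nu,\ D_X\le2m\big)\,d\nu .
\end{align*}
Since $Nh\ge Km$, each integral in the last line is at least $\E\varphi_o(D_X)/8$. This proves \eqref{eq:lead}.

\textbf{Step 2: remove the items of $R$ from the charge.}
Write $M=M_{[L]}$, $D=D_{[L]}$ and $D'=D_{[L]\setminus R}$, so that $0\le D'\le D$. Put $p_1=p([L],S\setminus R)$ and $p_2=p([L],R)$. Pointwise,
\begin{equation}\label{eq:pointwise}
\bar m-D\le\frac1K\sum_{o\in S\setminus R}\varphi_o(D')+\frac1K\sum_{o\in R}\varphi_o(D)-\frac12(D-D').
\end{equation}
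Indeed, if $D>2m$, the left side is at most $-D/2$, which suffices. Otherwise, use $\varphi_o(d)\ge\min\{G(o),Km\}-d$ for $0\le d\le2m$. The average of $\min\{G(o),Km\}$ over $S$ is at least $\bar m$. So the two sums total at least $\bar m-D+(1-r/K)(D-D')$, and $r\le K/2$.

The exponential law is memoryless. Hence, given everything except $Z_s$, the mean of $(Y_s-M^{-s})_+$ is at least $1/\lambda_s$ times the probability that $s$ leads in $[L]$. Here $1/\lambda_s\ge4\Gamma$ unless $\nu_s\le4\Gamma\Lambda$. The expected number of challengers with $\nu_s\le4\Gamma\Lambda$ and $e_s\in R$ is at most $(4\Gamma\Lambda/h)(r/L)=32\Lambda r/K$. Therefore
\[
\E[D-D']\ge\sum_s\E\big[\one\{e_s\in R\}(Y_s-M^{-s})_+\big]\ge4\Gamma\big(p_2-32\Lambda r/K\big).
\]
Ties have probability zero, so $p([L]\setminus R,S\setminus R)\le p_1+p_2$. Take expectations in \eqref{eq:pointwise} and apply \eqref{eq:lead} to both sums. The terms in $p_2$ cancel, leaving
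\begin{equation}\label{eq:deficit}
\bar m-\E D\le\Gamma\big(p_1+64\Lambda r/K+4Ne^{-\Lambda}\big).
\end{equation}

\textbf{Step 3: the next incumbent earns the top score.}
Let $\Phi$ be the mean of $\max\{0,\max_sY_s\}$ over the variables $Z_s$, viewed as a function of the wealths. Let $\phi_s$ be the probability over these variables that $s$ leads in $[L]$. Then
\[
\lambda_s\frac{\partial\Phi}{\partial W_s}=\frac{\phi_s}{W_s+2}=\E_Z\min\Big\{\frac1{W_s+2},\ e^{-\Lambda-\lambda_sM^{-s}}\Big\}\le e^{-\Lambda}.
\]
This is nonincreasing in $W_s$, so $\Phi$ is concave in each coordinate. Consider a step with gains $g$ and incumbent means $b^k,b^{k+1}$. The conditional mean of the change in $W_s$ is
\[
\lambda_s\big[(W_s+2)g(e_s)-(W_s-4)_+b^k\big]\le\lambda_s\big[(W_s+2)(g(e_s)-b^k)+6b^k\big].
\]
At most one wealth changes in a step. By concavity, the conditional mean of the change in $\Phi$ is at most
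\[
\sum_s\phi_s\big(g(e_s)-b^k\big)+6Ne^{-\Lambda}b^k=b^{k+1}-b^k+6Ne^{-\Lambda}b^k .
\]
Summing over the steps and using $B\le D$ gives $\E B^{k+1}\ge(1-6Ne^{-\Lambda})\E D-\E\Phi_0$, where $\Phi_0$ is the initial value of $\Phi$.

Initially, $Y_s\le4\ulow_k\one\{\nu_s\le\ulow_k\}+2Lm\,(Z_s+\log4-\Lambda)_+$. Some challenger has a head start with probability $\min\{1,\ulow_k/h\}$. Moreover, $\ulow_k\min\{1,\ulow_k/h\}\le\rho_km/h$ for either value in the definition of $\ulow_k$. Hence
\[
\E\Phi_0\le4\rho_km/h+16L^2m^2e^{-\Lambda}.
\]
The exponentially small terms satisfy $(4\Gamma N+6Nm+16L^2m^2)e^{-\Lambda}\le92L^2m^2e^{-\Lambda}\le1$. Also $p_1\le\E\pi_{t+1}^{k+1}(S\setminus R)$ and $\bar m\le m$. So \eqref{eq:deficit} yields
\begin{equation}\label{eq:level}
\bar m-\min\{\E B^{k+1},m\}\le\Gamma\big(\E\pi^{k+1}_{t+1}(S\setminus R)+64\Lambda r/K\big)+4\rho_km/h+1 .
\end{equation}

\textbf{Step 4: the cost of testing.}
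The conditional mean gain collected through level $k$ in one step is $\sigma_kb^k+\sum_sx_s^+(g(e_s)-b^k)$. Since $x_s^+-x_s^-\le6\lambda_s$, this is at least
\[
\Big(\sigma_k-6\sum_s\lambda_s\Big)b^k+\sum_s\big(x_s^+g(e_s)-x_s^-b^k\big).
\]
Summed over the steps, the term $x_s^+g(e_s)-x_s^-b^k$ has the same mean as $V_s$, the number of rises of $W_s$ minus the number of falls. A rise multiplies $1+\eta_sW_s$ by $1+\eta_s$, and a fall multiplies it by $1-\eta_s$. Hence
\[
\eta_sV_s\ge\log\frac{1+\eta_sW_{s,t}}{1+\eta_sW_{s,0}} .
\]
Without a head start, this gives $V_s\ge0$, because $W_{s,t}\ge2=W_{s,0}$. With a head start, it gives $V_s\ge-4\Lambda/\eta_s\ge-64\Lambda m/\ulow_k$. The expected number of head starts is at most $\ulow_k/h$, so $\sum_s\E V_s\ge-64\Lambda m/h$.

Let $\varepsilon_k=6\sum_s\E\lambda_s$. From $\lambda_s\le\bar x_s/8$ and \eqref{eq:fit}, we get $\varepsilon_k\le\sigma_k$. Also
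\[
\varepsilon_k=\frac{6\Lambda}h\int_0^{Nh}\frac{d\nu}{\max\{\nu,\ulow_k\}}\le\frac{6\Lambda^2}h .
\]
By $(*)$, the expected total gain collected through level $k$ is therefore at least
\begin{equation}\label{eq:cost}
(\sigma_k-\varepsilon_k)\E B^k-64\Lambda m/h\ \ge\ \sigma_k\min\{\E B^k,m\}-70\Lambda^2m/h .
\end{equation}

\textbf{Step 5: sum over the levels.}
Level $n$ has no challengers, so its expected gain is also at least the right side of \eqref{eq:cost}. Since $\sum_k\sigma_k=1$,
\[
\bar m-\E\sum_{t'\le t}g_{t'}(I_{t'})\le\sum_{k=0}^n\sigma_k\big(\bar m-\min\{\E B^k,m\}\big)+70(n+1)\Lambda^2m/h .
\]
The term $k=0$ is at most $160\Lambda^2m/h$. For the other terms, use \eqref{eq:level} and $\sigma_{k+1}\rho_k\le160\Lambda$. By \eqref{eq:fit}, the nominee is drawn from $\pi^k$ with conditional probability at least $\sigma_k/2$. Thus $\sum_k\sigma_k\E\pi_{t+1}^k(S\setminus R)\le2\PP(I_{t+1}\in S\setminus R)$. The total is at most
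\[
2\Gamma\,\PP(I_{t+1}\in S\setminus R)+64\Gamma\Lambda r/K+c\Lambda^3m/h ,
\]
and $64\Gamma=512Lh/K$.\qed

\subsection{Proof of Lemma~\ref{lem:run}}
\textbf{Preliminary.} Number the steps of the cycle from $1$ and let the copies of {\sc Duel} run indefinitely, independently of $\tau$. Then $A$ is the list of step $\tau+1$. The hypotheses of Theorem~\ref{thm:slot} hold: $m\ge1$ because $vH\ge K$; clearly $h_j\le m$; and $m\le4vT$ gives $100L^2m^2\le100(L+vT)^4\le e^\Lambda$.

Let $P_{t,j}$ be the set of items displayed in slots $1,\dots,j-1$ at step $t$. Draw the fallback items $Q_{t,j}\sim q$ in advance. If slot $j$ nominates $i$ at step $t$, its gain is
\[
g_{t,j}(i)=\one\{U_t\cap P_{t,j}=\emptyset\}\cdot
\begin{cases}\one\{i\in U_t\},& i\notin P_{t,j},\\ \one\{Q_{t,j}\in U_t\},& i\in P_{t,j}.\end{cases}
\]
Under cascading feedback, no slot affects the slots above it. So the gains $g_{t,j}(i)$ and the sets $P_{t,j}$, for all $t$, are determined by the users, the fallback items and the internal randomness of slots $1,\dots,j-1$. We may condition on these and on $\tau$, and apply Theorem~\ref{thm:slot} to slot $j$ with $t=\tau$, $S=S^*$ and $R=S^*\cap P_{\tau+1,j}$.

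\textbf{Bound the benchmark of one slot.} Fix $j$, and let $\bar g_t=\frac1K\sum_{o\in S^*}g_{t,j}(o)$. Let $\mathcal G_t$ be generated by the steps before $t$ and by $P_{t,j}$. A union bound gives $\sum_{o\in S^*\setminus P}f(o\mid P)\ge f^*-f(P)$. Together with \eqref{eq:fallback}, this shows that $\E[\bar g_t\mid\mathcal G_t]\ge\vartheta(P_{t,j})$, where
\[
\vartheta(P)=\frac{f^*-f(P)}K+\frac{f^*|P\cap S^*|}{200K^2}\one\{f(P)\le0.65f^*\}\in\Big[0,\frac{2v}K\Big].
\]
Let $a_t=\bar g_t\,\vartheta(P_{t,j})/\E[\bar g_t\mid\mathcal G_t]$, with $0/0=0$. Then $0\le a_t\le\bar g_t\le1$ and $\E[a_t\mid\mathcal G_t]=\vartheta(P_{t,j})$. For $\mu=K/(8vH)\le1$, we have $\E[e^{\mu a_t}\mid\mathcal G_t]\le1+4\mu v/K=1+1/(2H)$. By \eqref{eq:geom}, $\E\exp(\mu\sum_{t\le\tau}a_t)\le2$. Since $\mu m=\Lambda$,
\[
\E\Big(\sum_{t\le\tau}a_t-m\Big)_+\le2e^{-\Lambda}/\mu\le1 .
\]
Write $P_j=P_{\tau+1,j}$ and $r_j=|P_j\cap S^*|$ for $1\le j\le K+1$, so that $P_{K+1}=A$. By \eqref{eq:geom},
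\[
\E\min\Big\{\sum_{t\le\tau}\bar g_t,\,m\Big\}\ge H\,\E\vartheta(P_j)-1 .
\]
Likewise, the expected gain of slot $j$ in the first $\tau$ steps is $H\,\E[f(P_{j+1})-f(P_j)]$. A nominee in $S^*\setminus P_j$ at step $\tau+1$ makes $r_{j+1}=r_j+1$. Theorem~\ref{thm:slot} and the definition of $h_j$ now give
\begin{equation}\label{eq:slotj}
\E\big[\vartheta(P_j)-f(P_{j+1})+f(P_j)\big]\le\frac{512\kappa v}{K^2}\E\big[(K-j+1)(r_{j+1}-r_j)+r_j\big]+\frac{c\Lambda^3m}{h_jH}.
\end{equation}

\textbf{Sum over the slots.} Multiply \eqref{eq:slotj} by $(1-1/K)^{K-j}\in[1/e,1]$ and sum over $j\in[K]$. With $\alpha_K=1-(1-1/K)^K$, telescoping gives
\[
\sum_j\Big(1-\frac1K\Big)^{K-j}\Big[\frac{f^*-f(P_j)}K-f(P_{j+1})+f(P_j)\Big]=\alpha_Kf^*-f(A).
\]
Let $\bar r=K^{-2}\sum_{j\le K}r_j\in[0,1]$. Since $f(P_j)\le f(A)$, the second terms of the $\vartheta(P_j)$ contribute at least $\frac{f^*}{200e}\bar r\,\one\{f(A)\le0.65f^*\}$. On the right side,
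\[
\sum_j(K-j+1)(r_{j+1}-r_j)=\sum_{j=2}^{K+1}r_j\le K^2\bar r+K,\qquad
\sum_j\frac m{h_j}\le\frac{8\Lambda L}\kappa(\Lambda+1+\log K)\le cL\Lambda^2 .
\]
Also $1024\kappa v\le\gamma f^*$, because $v\le21f^*$. Altogether,
\[
\E[\alpha_Kf^*-f(A)]+\frac{f^*}{200e}\E\big[\bar r\,\one\{f(A)\le0.65f^*\}\big]\le\gamma f^*\Big(\E\bar r+\frac1K\Big)+\frac{cL\Lambda^5}H .
\]
Since $\gamma\le1/(200e)$ and $\bar r\le1$, the terms in $\bar r$ leave at most $\gamma f^*\PP(f(A)>0.65f^*)$ on the right. Finally, $(1-1/K)^K\le e^{-1-1/(2K)}\le1/e-1/(8K)$, so $\alpha_K-\gamma/K\ge\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:cycle}}
First let the cycle run to completion. Put $\Delta=\alpha f^*-f(A)$ and $p=\PP(f(A)>0.65f^*)$. Since $\alpha<0.64$, we have $\E\Delta^2\ge10^{-4}(f^*)^2p$. Also $w\le H$ and $1/21\le wf^*\le2$.

By \eqref{eq:geom}, the first $\tau$ steps contribute $H\,\E\Delta$. The other steps contribute $\E[(w+(J+1)H)\Delta]$, and $\E[J\mid A]=w(\alpha f^*-\Delta)$. The total is
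\[
(2H+w+wH\alpha f^*)\,\E\Delta-wH\,\E\Delta^2 .
\]
The first coefficient lies in $[0,5H]$. By Lemma~\ref{lem:run}, the total is at most
\[
cL\Lambda^5+Hf^*p\,\big(5\gamma-10^{-4}/21\big)\le cL\Lambda^5 .
\]

It remains to account for halting at step $T$. The completed cycle has length $\mathcal T=\tau+w+(J+1)H$. By \eqref{eq:geom}, $\E e^{\tau/(2H)}\le3$. Also $\E[e^{J/2}\mid\tau,A]\le\exp(2(e^{1/2}-1))\le4$. Hence $\E e^{\mathcal T/(2H)}\le12e$. Each omitted step changes the sum by at most $f^*$. Since $T'\ge2\Lambda H$, halting adds at most
\[
f^*\,\E(\mathcal T-T')_+\le2vH\cdot12e\cdot e^{-\Lambda}\le1 .
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The case $f^*=0$ is trivial. Otherwise, suppose that the conclusions of Lemma~\ref{lem:warm} hold. Then $\Lambda\le c\log(L+f^*T)$. We bound the conditional mean of $\sum_{t\le T}(\alpha f^*-f(S_t))$ in three parts.

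(i) The warm-up contributes at most $f^*T_0\le7C_0\le cL\log L$.

(ii) A cycle lasts at least $H\ge T'/(4\Lambda)$ steps, and it starts only if $T'\ge1/v$. So there are at most $1+4\Lambda\max\{0,\log(vT)\}\le\Lambda^2$ cycles. By Lemma~\ref{lem:cycle}, they contribute at most $cL\Lambda^7$.

(iii) When $vH<K$, the remaining steps contribute at most $vT'\le2\Lambda(K+1)$.

The conclusions of Lemma~\ref{lem:warm} fail with probability at most $1/(400K)$, and the sum is then at most $f^*T$. Therefore
\[
\Reg(T)+\frac{f^*T}{200K}=\alpha f^*T-\E\sum_{t\le T}f(S_t)\le cL\log^7(L+f^*T)+\frac{f^*T}{400K},
\]
which is the first claim. For the second, let $x=f^*T$. If $x\le L^3$, the first claim gives $\Reg(T)\le cL\log^7L$. If $x>L^3$, then $x/K\ge Lx^{1/3}$, so $\Reg(T)\le L\big(c\log^7(2x)-x^{1/3}/400\big)$. The last bracket is bounded above by an absolute constant.\qed

\subsection{Proofs of Lemma~\ref{lem:lower} and Theorem~\ref{thm:lower}}
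Fix the agent's randomness and the types of all users. Suppose that user $t$ has type $a$ and that $n$ earlier users had that type. Fix also every $o_{a'}$ with $a'\ne a$. Consider the run in which users of type $a$ never click, and let $V$ be the union of the lists shown to them up to and including step $t$. Then $|V|\le K(n+1)$, and $V$ does not depend on $o_a$.

If $o_a\notin V$, the true run coincides with this run through step $t$, so user $t$ does not click. A click thus has conditional probability at most $K(n+1)/L$. User $t$ has a type with probability $p$, and in that case $n$ has mean $p(t-1)/K$. This proves Lemma~\ref{lem:lower}.

Summing over $t$, the regret averaged over the instances is at least $pT\big(\xi-pT/(2L)\big)$. Choosing $pT=\min\{T,\xi L\}$ gives the bound on $\Reg^*$. For $\Err^*$, regard $\hat S$ as the list of step $T+1$. The averaged error is then at least $p(\xi-pT/L)$, and we choose $p=\min\{1,\xi L/(2T)\}$.\qed

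\end{document}
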